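\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Deep Neural Operator Approximation\\ for Probabilistic Models}
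\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bayraktar, Feng, Zhang and Zhang that branch--trunk ReLU networks of explicit size approximate Lipschitz operators along the paths of a stochastic process. The network is given by one formula: it rounds its arguments to a fixed grid and averages the corresponding values of the operator. The proof consists of one elementary lemma and the triangle inequality. It uses no domain truncation, no approximate multiplication, and no intermediate theorem on functions or functionals. It also gives smaller networks, and it needs only a fourth moment and no tail condition. One weight bound in the original statement appears to be misprinted. We prove that bound as printed in every pair of dimensions where it is true, and give a counterexample in the others.
\end{abstract}

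\section{Introduction}

A neural operator is a network that approximates a map between function spaces, such as the map from the payoff of an option to its price. In the branch--trunk architecture of Chen and Chen \cite{chen}, known in its deep form as DeepONet \cite{lu}, the output is a linear combination of trunk networks. The coefficients are computed by branch networks from finitely many values of the input function. Error estimates for this architecture were given in \cite{lanthaler}. Liu, Zhang, Liao and Schaeffer \cite{liu} obtained explicit network sizes for general Lipschitz operators on bounded domains. Recent work treats multi-task learning \cite{weihs}, operators with several inputs \cite{yang}, and stochastic heat equations \cite{du}.

Bayraktar, Feng, Zhang and Zhang \cite[Theorem 4.5]{bfzz} carried the theory of \cite{liu} to the whole Euclidean space, with errors measured along the paths of a stochastic process. Theirs is the only proof of that theorem known to us. It treats functions, functionals and operators in turn. For functions, it truncates the domain by a tail estimate and approximates tensor-product bumps with the multiplication network of \cite{yar17}. For functionals, it rebuilds the input from its samples with a smooth partition of unity and applies an approximation theorem from \cite{liu}. For operators, it applies the result on functionals to the value of the output at each grid point and adds up the errors.

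In this paper we write down the operator network directly. For an operator $\Gamma$ and an input $g$ with sample vector $\bg$, it is
\begin{equation}\label{eq:intro}
\Gamma(g)(y)\approx\sum_{v,c}\Gamma(g_v)(c)\,\phi_v(\bg)\,\phi_c(y).
\end{equation}
Here $\phi_c(z)$ is the probability that a random rounding sends $z$ to the grid point $c$, and $g_v$ is any admissible input whose samples round to $v$ with positive probability. Three choices make the analysis short. First, all coordinates are rounded with the same random threshold, so $\phi_c$ is exactly a small ReLU network. Second, the grid becomes coarser away from the origin, so one error bound holds on the whole space. Third, the $g_v$ belong to the input class and \eqref{eq:intro} is a convex combination, so the Lipschitz hypothesis applies in the norm in which it is stated. No function has to be rebuilt from its samples.

Each ingredient has a history. On a uniform grid the $\phi_c$ are the hat functions of the Freudenthal--Kuhn triangulation. Their ReLU realization is in Yarotsky \cite[Section 4.2]{yar18}; see also \cite{he,hong}. The closest construction to our branch network is that of Song, Fan, Chen and Zhou \cite{song}, who use these functions to approximate functionals on $L^p([-1,1]^s)$ after a polynomial discretization. The description by a common threshold is familiar from the Lov\'asz extension \cite{lovasz}, and it spares us any discussion of simplices. Graded grids, moment conditions on unbounded domains, and random rounding are standard in quantization \cite{bennett,pierce,pages}. Averaging over finitely many representatives is the idea of the Schauder projection \cite{leray}. On bounded domains, the sample count $O(\eps^{-d_1})$ that we obtain is already in \cite{liu}. Our contribution is to combine these ideas so that one lemma handles the input domain, the input values and the output domain.

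Section \ref{sec:assm} lists the assumptions, and Section \ref{sec:arch} fixes the notation for networks. Section \ref{sec:main} contains the approximation theorem and its complete proof. Section \ref{sec:compare} checks the resulting sizes against those stated in \cite{bfzz} and settles the apparent misprint.

\section{Assumptions}\label{sec:assm}

Let $X$ and $Y$ be progressively measurable processes on $[0,T]$, with values in $\R^{d_1}$ and $\R^{d_2}$, on a filtered probability space satisfying the usual conditions. In \cite{bfzz} both are called $X$. We write $|\cdot|$ for the Euclidean norm and set
\[
\|Z\|_{S^2}:=\Big(\E\Big[\sup_{0\le t\le T}|Z_t|^2\Big]\Big)^{1/2}
\]
for a process $Z$. The input class $\cG$ is a nonempty set of functions $g:\R^{d_1}\to\R$, and the output class $\cU$ is a set of functions $u:\R^{d_2}\to\R$. Inputs are measured by $\|g\|_{S^2}:=\|g(X)\|_{S^2}$ and outputs by $\|u\|_{S^2}:=\|u(Y)\|_{S^2}$. As in the statement of \cite[Theorem 4.5]{bfzz}, we suppress the time argument of the outputs. Remark \ref{rem:time} restores it.

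\begin{assumption}\label{a:moment}
$\E[\sup_t|X_t|^4]$ and $\E[\sup_t|Y_t|^4]$ are at most a finite constant $C_4$.
\end{assumption}

\begin{assumption}\label{a:input}
There are constants $C_g$ and $L_g$ such that every $g\in\cG$ is $L_g$-Lipschitz and satisfies $|g(0)|\le C_g$.
\end{assumption}

\begin{assumption}\label{a:output}
There is a constant $L_u$ such that every $u\in\cU$ is $L_u$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:operator}
The operator $\Gamma:\cG\to\cU$ satisfies $\|\Gamma(g)-\Gamma(g')\|_{S^2}\le L_\Gamma\|g-g'\|_{S^2}$ for all $g,g'\in\cG$.
\end{assumption}

\begin{remark}
These assumptions follow from those of \cite{bfzz}, which include moments of all orders, a stretched-exponential tail bound, and the growth bound $|g(x)|\le C_g(1+|x|^p)$. As in the proofs there, $C_g$ is common to the whole class. This is necessary. If $\cG$ consists of all constants $a$, with $\Gamma(a)\equiv\sin a$ and $Y\equiv0$, then an operator network is piecewise affine in $a$ with finitely many pieces, so its worst error is at least $1$.
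\end{remark}

\section{Operator Network Architecture}\label{sec:arch}

Let $\sigma(a)=\max\{a,0\}$, applied coordinatewise. A ReLU network with $\cL$ layers is a function
\[
z\longmapsto W_{\cL}\,\sigma\big(\cdots\sigma(W_1z+b_1)\cdots\big)+b_{\cL}.
\]
Following \cite{bfzz,liu}, let $\cF_{\rm NN}(d,1,\cL,\fp,K,\kappa,R)$ be the class of such functions $\R^d\to[-R,R]$ with width at most $\fp$ and at most $K$ nonzero parameters, each of absolute value at most $\kappa$. We omit $R$ when no bound on the output is imposed.

An operator network samples its input $g$ at $N_2$ fixed points, giving a vector $\bg\in\R^{N_2}$, and returns the function
\[
y\longmapsto\sum_{k=1}^{N_1}\ta_k(\bg)\,\tq_k(y).
\]
The $\ta_k$ are the \textbf{branch networks} and the $\tq_k$ are the \textbf{trunk networks}.

\section{Neural Scaling by Random Rounding}\label{sec:main}

\subsection{Partition of Unity}

For an integer $n\ge2$, consider the grid of $2n-1$ nodes
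\[
\Lambda=\{\xi_i: i\in\mathbb Z,\ |i|<n\},\qquad \xi_i=\frac{i}{n-|i|}.
\]
The nodes increase with $i$, and the extreme ones are $\pm(n-1)$.

\begin{lemma}\label{lem:round}
For every $d\ge1$ there are functions $\phi_c:\R^d\to[0,1]$, indexed by $c\in\Lambda^d$, with the following properties.
\begin{itemize}
\item[(i)] $\sum_c\phi_c(z)=1$ for every $z\in\R^d$.
\item[(ii)] If $\phi_c(z)>0$, then for every coordinate $j$,
\[
|z_j-c_j|\le\frac2n(1+|z_j|)^2\qquad\text{and}\qquad|c_j|\le2(1+|z_j|).
\]
\item[(iii)] Each $\phi_c$ is a ReLU network with $\lceil\log_2(d+1)\rceil+2$ layers and parameters bounded by $2n$. Its width and its number of nonzero parameters are at most an absolute constant times $d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s$ be uniformly distributed on $(0,1)$. Cut each gap $[\xi_i,\xi_{i+1}]$ at the point $\xi_i+s(\xi_{i+1}-\xi_i)$. The cuts divide $\R$ into intervals containing one node each; a cut belongs to the interval on its right. Round $z\in\R^d$ by moving every coordinate to the node of its interval, using the same $s$ for all coordinates. Define $\phi_c(z)$ as the probability that $z$ is rounded to $c$. Then (i) holds.

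For (ii), the identity $1+|\xi_i|=n/(n-|i|)$ gives
\begin{equation}\label{eq:gap}
\xi_{i+1}-\xi_i=\frac1n\,(1+|\xi_i|)(1+|\xi_{i+1}|),
\end{equation}
and shows that each factor in parentheses is at most twice the other. If $z_j$ lies in a gap with endpoint $c_j$, then the smaller factor is at most $1+|z_j|$, because $0$ is a node. Both bounds follow. Otherwise $z_j$ lies beyond the extreme node $c_j$. Then $|c_j|\le|z_j|$ and $n\le1+|z_j|$, so $|z_j-c_j|\le1+|z_j|\le(1+|z_j|)^2/n$.

For (iii), put $\ell_i(a)=(a-\xi_i)/(\xi_{i+1}-\xi_i)$ for $-n<i<n-1$, and put $\ell_{-n}\equiv1$ and $\ell_{n-1}\equiv0$. By \eqref{eq:gap}, the coefficients of these affine functions are bounded by $n$. A number $a$ is rounded to $\xi_i$ exactly when $\ell_i(a)<s\le\ell_{i-1}(a)$. So for $c=(\xi_{i_1},\dots,\xi_{i_d})$, the value $\phi_c(z)$ is the length of an intersection of intervals:
\begin{equation}\label{eq:phi}
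\phi_c(z)=\sigma\Big(\min\{1,\ell_{i_1-1}(z_1),\dots,\ell_{i_d-1}(z_d)\}-\max\{0,\ell_{i_1}(z_1),\dots,\ell_{i_d}(z_d)\}\Big).
\end{equation}
Three neurons compute $\max\{a,b\}=\sigma(a-b)+\sigma(b)-\sigma(-b)$, and likewise $\min\{a,b\}=-\max\{-a,-b\}$. Evaluate the minimum and the maximum in \eqref{eq:phi} by binary trees of height $\lceil\log_2(d+1)\rceil$, repeating the constants to fill the leaves. The outer $\sigma$ and the output take two more layers. There are $O(d)$ neurons, each with at most six incoming weights. The parameters of the first layer are bounded by $2n$, and all others are $0$ or $\pm1$.
\end{proof}

\subsection{Operator Approximation}

Constants below depend only on $d_1$, $d_2$ and the constants in Section \ref{sec:assm}. The one exception is the constant in $\kappa_2$, which also depends on $\|\Gamma(g_*)\|_{S^2}$ for one arbitrary fixed $g_*\in\cG$. This cannot be avoided, since adding a constant to $\Gamma$ preserves both Lipschitz conditions.

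\begin{theorem}[Operator]\label{thm:main}
Let Assumptions \ref{a:moment}--\ref{a:operator} hold. There is a constant $C_0\ge1$ with the following property. For $\eps\in(0,1)$, set
\[
n=\lceil C_0/\eps\rceil,\qquad N_1=(2n-1)^{d_2}=O(\eps^{-d_2}),\qquad N_2=(2n-1)^{d_1}=O(\eps^{-d_1}),
\]
and let $\bg=(g(b))_{b\in\Lambda^{d_1}}\in\R^{N_2}$. Then there are networks $\tq_k\in\cF_{\rm NN}(d_2,1,\cL_1,\fp_1,K_1,\kappa_1,1)$ and $\ta_k\in\cF_{\rm NN}(N_2,1,\cL_2,\fp_2,K_2,\kappa_2)$, for $k=1,\dots,N_1$, with
\begin{align*}
\cL_1&=O(1),&\fp_1,K_1&=O(1),&\kappa_1&=O(\eps^{-1}),\\
\cL_2&=O(\log N_2),&\fp_2,K_2&=O\big((4n)^{N_2}\big),&\kappa_2&=O(\eps^{-1}),
\end{align*}
such that
\begin{equation}\label{eq:main}
\sup_{g\in\cG}\ \E\bigg[\sup_{0\le t\le T}\Big|\Gamma(g)(Y_t)-\sum_{k=1}^{N_1}\ta_k(\bg)\,\tq_k(Y_t)\Big|^2\bigg]^{1/2}\le\eps.
\end{equation}
\end{theorem}

\begin{proof}
Let $n\ge2$ be arbitrary for now, and let $C$ denote constants independent of $n$. We use Lemma \ref{lem:round} in the dimensions $d_1$, $d_2$ and $N_2$, with grid points called $b$, $c$ and $v$ respectively.

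Let $V$ be the set of $v\in\Lambda^{N_2}$ such that $\phi_v(\bg)>0$ for some $g\in\cG$. For each $v\in V$, choose one such input and call it $g_v$. Index the networks by $c\in\Lambda^{d_2}$ and define
\begin{equation}\label{eq:nets}
\tq_c=\phi_c,\qquad\ta_c=\sum_{v\in V}\Gamma(g_v)(c)\,\phi_v.
\end{equation}

\noindent{\bf Step 1 (inputs with a common rounding are close)}:
Let $g\in\cG$ and $\phi_v(\bg)>0$. Given $x\in\R^{d_1}$, use (i) to choose $b$ with $\phi_b(x)>0$. By (ii) and Assumption \ref{a:input}, we have $|x-b|\le C(1+|x|)^2/n$ and $|g(b)|\le C(1+|x|)$. Applying (ii) to the coordinate $g(b)$ of $\bg$ gives
\[
|g(x)-v_b|\le L_g|x-b|+\frac2n\big(1+|g(b)|\big)^2\le\frac Cn(1+|x|)^2.
\]
The same bound holds for $g_v$, so $|g(x)-g_v(x)|\le C(1+|x|)^2/n$ for all $x$. By Assumptions \ref{a:moment} and \ref{a:operator},
\begin{equation}\label{eq:close}
\|\Gamma(g)-\Gamma(g_v)\|_{S^2}\le L_\Gamma\|g-g_v\|_{S^2}\le C/n.
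\end{equation}

\noindent{\bf Step 2 (averaging)}:
For $g\in\cG$ and $y\in\R^{d_2}$, the numbers $\phi_v(\bg)\phi_c(y)$ are nonnegative and sum to one over $v\in V$ and $c\in\Lambda^{d_2}$. Hence, by Assumption \ref{a:output} and (ii),
\begin{align*}
\Big|\Gamma(g)(y)-\sum_c\ta_c(\bg)\tq_c(y)\Big|
&\le\sum_{v\in V}\sum_c\phi_v(\bg)\phi_c(y)\,\big|\Gamma(g)(y)-\Gamma(g_v)(c)\big|\\
&\le\sum_{v\in V}\phi_v(\bg)\,\big|\Gamma(g)(y)-\Gamma(g_v)(y)\big|+\frac Cn(1+|y|)^2.
\end{align*}
Put $y=Y_t$ and take $S^2$ norms. The weights $\phi_v(\bg)$ are deterministic. So the triangle inequality, \eqref{eq:close} and Assumption \ref{a:moment} bound the error by $C_0/n$, with $C_0\ge1$ independent of $g$ and $n$. Taking $n=\lceil C_0/\eps\rceil$ proves \eqref{eq:main}.

\medskip
\noindent{\bf Step 3 (network sizes)}:
The trunk bounds are (iii) with $d=d_2$. A branch network runs at most $(2n)^{N_2}$ networks $\phi_v$ in parallel, all of the same depth $O(\log N_2)$ and of size $O(N_2)$. Since $N_2\le2^{N_2}$, this gives $\cL_2$, $\fp_2$ and $K_2$. The hidden parameters are bounded by $2n$. For the output weights, take $S^2$ norms in $|\Gamma(g_v)(c)|\le|\Gamma(g_v)(Y_t)|+L_u|Y_t-c|$ to get
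\[
|\Gamma(g_v)(c)|\le\|\Gamma(g_*)\|_{S^2}+L_\Gamma\|g_v-g_*\|_{S^2}+L_u\big(\|Y\|_{S^2}+|c|\big).
\]
This is $O(n)$, because $\|g_v-g_*\|_{S^2}\le2C_g+2L_g\|X\|_{S^2}$ and $|c|\le n\sqrt{d_2}$.
\end{proof}

\begin{remark}[Time dependence]\label{rem:time}
The output space of \cite{bfzz} allows functions $u(t,y)$ that are $L_u$-Lipschitz in $y$, measured by the $S^2$ norm of $u(t,Y_t)$. An approximation must then be allowed to depend on $t$, as the example $Y\equiv0$, $u(t,y)=t$ shows. The proof above covers this case: insert $t$ as the first argument of every output function, and each estimate holds as written. Only the output weights $\Gamma(g_v)(t,c)$ then depend on $t$, and the sizes are unchanged. If the outputs are also uniformly Lipschitz in $t$, one can instead apply the theorem to the process $(t,Y_t)$, so that time is an input of the trunk.
\end{remark}

\begin{remark}[Point evaluations]
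The proof in \cite{bfzz} needs each functional $g\mapsto\Gamma(g)(c)$ to be Lipschitz for $\|\cdot\|_{S^2}$, and argues by restarting the process at $c$. This property does not follow from Assumption \ref{a:operator} for a fixed process: take $Y=X$, let $\Gamma$ be the identity, and let $c$ have a neighborhood that $X$ never visits. Step 2 compares whole output functions and does not need it.
\end{remark}

\begin{remark}[American options]
For American options, \cite[Section 6]{bfzz} weakens Assumption \ref{a:operator} to
\[
\|\Gamma(g)-\Gamma(g')\|_{S^2}^2\le L_\Gamma^2\big(\|g-g'\|_{S^2}+\|g-g'\|_{S^2}^2\big).
\]
If Assumptions \ref{a:moment}--\ref{a:output} are kept, the bound in \eqref{eq:close} becomes $C/\sqrt n$. Use a grid with $n$ of order $\eps^{-2}$ for $b$ and $v$, and one with $n$ of order $\eps^{-1}$ for $c$. The same proof gives \eqref{eq:main} with $N_1=O(\eps^{-d_2})$ and $N_2=O(\eps^{-2d_1})$.
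\end{remark}

\section{Comparison with the Original Size Bounds}\label{sec:compare}

Theorem 4.5 of \cite{bfzz} bounds the first moment of the supremum in \eqref{eq:main}, and this follows from \eqref{eq:main} by the Cauchy--Schwarz inequality. The orders of the sizes, as $\eps\to0$, compare as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Quantity}&\textbf{Stated in \cite{bfzz}}&\textbf{Theorem \ref{thm:main}}\\
\hline
$N_1$&$\eps^{-d_2}$&$\eps^{-d_2}$\\
$N_2$&$\eps^{-d_1d_2-d_1}$&$\eps^{-d_1}$\\
$\cL_1,\ K_1$&$\log(\eps^{-2})$&$1$\\
$\fp_1$&$1$&$1$\\
$\kappa_1$&$\eps^{-d_2}$&$\eps^{-1}$\\
$\cL_2$&$\cL^*:=N_2^2\log N_2+N_2^2\log(\eps^{-d_2-1})$&$\log N_2$\\
$\fp_2$&$\fp^*:=N_2^{1/2}\eps^{-(d_2+1)N_2}$&$(4n)^{N_2}$\\
$K_2$&$K^*:=\fp^*\cL^*$&$(4n)^{N_2}$\\
$\kappa_2$&$\kappa^*:=N_2^{-N_2/2}\eps^{-(d_2+2)N_2/2}$&$\eps^{-1}$\\
\hline
\end{tabular}
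\end{center}

For small $\eps$ we have $4n\le\eps^{-2}\le\eps^{-d_2-1}$. So in every row but the last, our bound implies the stated one, with $\cL^*$, $\fp^*$ and $K^*$ evaluated at our smaller $N_2$. The last row is also implied when $d_1\le d_2+1$, since then $\kappa^*\ge(C\eps)^{-N_2/2}$. This covers the pricing operators of \cite{bfzz}, whose inputs and outputs have the same state variable.

The negative exponent in the factor $N_2^{-N_2/2}$ of $\kappa^*$ appears to be a misprint; the corresponding exponent in \cite[Theorem 1]{liu} is positive. With a positive sign, Theorem \ref{thm:main} implies the last row in all dimensions, and nothing remains to be proved. The next proposition deals with the bound exactly as printed. Part (a) proves it in all dimensions under the convention of \cite[Section 3]{bfzz}, where a branch is a linear combination of networks in the class, with unrestricted coefficients. Parts (b) and (c) concern the stricter reading, in which the branch itself must belong to the class.

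\begin{proposition}\label{prop:kappa}
Let $\cF^*=\cF_{\rm NN}(N_2,1,O(\cL^*),O(\fp^*),O(K^*),O(\kappa^*))$, and let $\eps$ be sufficiently small.
\begin{itemize}
\item[(a)] Each $\ta_c$ in \eqref{eq:nets} is a constant multiple of a network in $\cF^*$.
\item[(b)] If $d_1\le2d_2+2$, then $\ta_c$ itself belongs to $\cF^*$.
\item[(c)] If $d_1\ge2d_2+3$, there is a model satisfying all the assumptions of \cite{bfzz} for which no operator network with $N_1=O(\eps^{-d_2})$, trunks bounded by $1$, and branches in $\cF^*$ has error at most $\eps$. This holds for any number $N_2$ of sample points, wherever they are placed.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We may assume $\kappa_2\ge1$. Let $j\ge0$ be the least integer such that $\lambda=2^{-j}$ satisfies $\lambda\kappa_2\le\kappa^*$. Replace each $W_l$ by $\lambda W_l$ and each $b_l$ by $\lambda^lb_l$. The parameters are now bounded by $\kappa^*$, and by positive homogeneity of $\sigma$ the output is $z=\lambda^{\cL_2}\ta_c$.

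(b) Let $M=\lceil\eps^{-(d_2+1)N_2}\rceil$. Since $N_2=O(\eps^{-2d_2-2})$, we have
\[
M(\kappa^*)^2\ge\big(N_2^{-1}\eps^{-2d_2-3}\big)^{N_2}\ge2.
\]
To double a nonnegative number, feed it to $M$ neurons and sum these in one neuron, with all weights equal to $\sqrt{2/M}\le\kappa^*$. Double each of $\sigma(z)$ and $\sigma(-z)$ in this way $j(\cL_2+1)$ times, and combine the two results with weights $\pm\lambda$. The output is $\ta_c$. Since $\kappa^*\ge N_2^{-N_2/2}$ and $\kappa_2=O(N_2)$, we have $j=O(N_2\log N_2)$. We have therefore added $O(N_2\log^2N_2)=O(\cL^*)$ layers, each with $O(M)=O(\fp^*)$ neurons and nonzero parameters.

(c) Let $U$ be uniform on the unit ball of $\R^{d_1}$ and known at time $0$. Set $X_t=tU/T$ and $Y\equiv0$. These processes are bounded, and the tail condition of \cite{bfzz} holds because $\mathbb P(|U|\ge r)\le\exp(-r^{d_1})$. Let $\cG$ consist of all $1$-Lipschitz functions with values in $[0,1]$, and let $\Gamma(g)$ be the constant function $1+16\,\E[g(U)]$. Then $L_\Gamma=16$ is admissible.

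Suppose that a network as in (c) exists, with sample set $A$. The inputs $0$ and $h=\min\{1,\operatorname{dist}(\cdot,A)\}$ have the same samples, so $16\,\E[h(U)]\le2\eps$. The balls of radius $\rho=(2N_2)^{-1/d_1}$ around the points of $A$ contain $U$ with probability at most $1/2$, so $\E[h(U)]\ge\rho/2$. Hence $\rho\le\eps/4$, which gives $N_2\ge2\eps^{-2d_2-3}$.

Let $\eta$ be the largest Euclidean norm of the parameter vector of a branch network. Then
\[
\eta^2=O\big(K^*(\kappa^*)^2\big)=O\Big(N_2^3\big(N_2^{-1}\eps^{-2d_2-3}\big)^{N_2}\Big)=O\big(N_2^3\,2^{-N_2}\big).
\]
In particular $\eta\le1/2$ for small $\eps$. Each layer satisfies $|W_lz+b_l|\le\eta(|z|+1)$, so by induction every layer has norm at most $2\eta$ on the input $\bg=0$. The operator network is therefore bounded by $2N_1\eta$ at $g=0$. This tends to zero, since $N_1=O(N_2)$ and $N_2\to\infty$. But $\Gamma(0)\equiv1$, a contradiction.
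\end{proof}

\begin{thebibliography}{99}

\bibitem{bfzz} E.~Bayraktar, Q.~Feng, Z.~Zhang, and Z.~Zhang. Deep neural operator learning for probabilistic models. arXiv:2511.07235, 2025.

\bibitem{bennett} W.~R. Bennett. Spectra of quantized signals. \emph{Bell System Technical Journal}, 27:446--472, 1948.

\bibitem{chen} T.~Chen and H.~Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Transactions on Neural Networks}, 6(4):911--917, 1995.

\bibitem{du} H.~Du, Q.~Feng, and W.~Wang. Deep neural operator learning for stochastic heat equations and applications. arXiv:2611.04955, 2026.

\bibitem{he} J.~He, L.~Li, J.~Xu, and C.~Zheng. ReLU deep neural networks and linear finite elements. arXiv:1807.03973, 2018.

\bibitem{hong} R.~Hong and A.~Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335, 2024.

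\bibitem{lanthaler} S.~Lanthaler, S.~Mishra, and G.~E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. arXiv:2102.09618, 2021.

\bibitem{leray} J.~Leray and J.~Schauder. Topologie et \'equations fonctionnelles. \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 51:45--78, 1934.

\bibitem{liu} H.~Liu, Z.~Zhang, W.~Liao, and H.~Schaeffer. Neural scaling laws of deep ReLU and deep operator network: A theoretical study. arXiv:2410.00357, 2024.

\bibitem{lovasz} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Machine Intelligence}, 3:218--229, 2021.

\bibitem{pages} G.~Pag\`es and B.~Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. \emph{SIAM Journal on Numerical Analysis}, 50(2):747--780, 2012.

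\bibitem{pierce} J.~N. Pierce. Asymptotic quantizing error for unbounded random variables. \emph{IEEE Transactions on Information Theory}, 16:81--83, 1970.

\bibitem{song} L.~Song, J.~Fan, D.-R. Chen, and D.-X. Zhou. Approximation of nonlinear functionals using deep ReLU networks. arXiv:2304.04443, 2023.

\bibitem{weihs} A.~Weihs and H.~Schaeffer. Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724, 2026.

\bibitem{yang} Y.~Yang, Z.~Zhang, W.~Zhu, W.~Liao, and H.~Liu. Generalization guarantees for multi-input neural operator learning in Sobolev spaces. arXiv:2606.17419, 2026.

\bibitem{yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{yar18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018. arXiv:1802.03620.

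\end{thebibliography}

\end{document}
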